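# Matching the Classes: Minimax Rates for Learning with Class-Imbalanced Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-dependent margins are a standard tool for learning from imbalanced data. The guarantee of Cortes, Mao, Mohri and Zhong (2025) for such margins charges each class separately, according to its frequency, radius and margin. We determine how far any algorithm can improve it. Relative to the best rate of margin violations, the minimax excess misclassification error is given by a *maximum-weight fractional matching between the classes*. Our lower and upper bounds agree up to a universal constant, for every sample size, number of classes and class distribution, and for all margins below the scale of the scores. For the ramp version of the loss, they agree up to one logarithm. We also determine the separable rate and attain it efficiently. Finally, we show that algorithms returning a linear hypothesis can miss the minimax rate by an unbounded factor, and that the cube-root margin rule can have error $m^{-3/4}$ where $m^{-1}$ is achievable.

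## 1. Introduction

In many classification problems, a few labels account for most of the data. A common response is to require a different margin $\rho_k$ for each class $k$. Consider $c$ classes with frequencies $p_k$ and radii $r_k$, linear scores of norm at most $\Lambda$, and $m$ examples. The bound of Cortes et al. (2025) shows that the misclassification error can be brought within

$$O\Bigg(c\,\Lambda\sqrt{\frac1m\sum_{k=1}^c\frac{p_kr_k^2}{\rho_k^2}}+\frac1{\sqrt m}\Bigg)\tag{1}$$

of the best class-imbalanced margin loss. Minimizing (1) for a fixed total margin gives the rule $\rho_k\propto(p_kr_k^2)^{1/3}$, which guides their IMMAX algorithm. We ask what the best possible replacement for (1) is. Earlier work falls into three groups.

**Class-dependent margins.** Cao et al. (2019) analyze such margins for the balanced loss, and observe that a bias trades one binary margin for the other. Cortes et al. (2026) extend (1) and the cube-root rule to cost-sensitive learning. These results are upper bounds.

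**A common margin.** Lei et al. (2019) reduce the dependence on $c$ to a logarithmic one. Larsen and Schalburg (2025) give the tight uniform bound for halfspaces, matching a lower bound of Grønlund et al. (2020). Daniely and Shalev-Shwartz (2014) show that optimal multi-class learners may have to be improper, and that the Perceptron can outperform empirical risk minimizers.

**Dimension-based rates.** Cohen et al. (2025) and Pabbaraju (2026) determine agnostic multi-class rates up to logarithms. Ashkezari and Ben-David (2026) obtain the optimal online regret. These results use dimensions of the whole hypothesis set, and do not describe how unequal frequencies, margins and radii interact.

**Our contributions.** We show that difficulty belongs to *pairs* of classes. To confuse a learner between two labels, a distribution must spend probability mass from both, and the worst way to spend that mass is a fractional matching. Section 3 states the binary rate. Section 4 gives the general lower bound and a matching upper bound. Section 5 treats separable data, and Section 6 draws consequences for IMMAX.

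## 2. Preliminaries

**Hypotheses and distributions.** Fix $c\ge2$, $m\ge1$ and positive numbers $\Lambda,p_k,r_k,\rho_k$ with $\sum_kp_k=1$. As in Cortes et al. (2025), a feature map $\Phi\colon\mathcal X\times[c]\to\mathbb R^d$ defines scores $h_w(x,k)=w\cdot\Phi(x,k)$ and the set $\mathcal H=\{h_w:\|w\|\le\Lambda\}$. Let $r(x)=\max_k\|\Phi(x,k)\|$. A distribution is *admissible* if $\mathbb P(Y=k)=p_k$ for all $k$ and $r(X)\le r_Y$ almost surely.

**Losses.** The margin of $h$ is $\rho_h(x,y)=h(x,y)-\max_{j\ne y}h(x,j)$. Write $\operatorname{clip}$ for truncation to $[0,1]$. The *margin violation loss* and its ramp version, which is the one used by Cortes et al., are

$$\ell_{\boldsymbol\rho}=1_{\rho_h(x,y)<\rho_y},\qquad \mathsf L_{\boldsymbol\rho}=\operatorname{clip}\big(1-\rho_h(x,y)/\rho_y\big)=\int_0^1\ell_{\theta\boldsymbol\rho}\,d\theta .$$

Since $\mathsf L_{\boldsymbol\rho}\le\ell_{\boldsymbol\rho}$, guarantee (1) applies to both.

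**Minimax error.** Let $\mathcal R$ be the misclassification error, and let $\mathcal R^*_\ell$ be the infimum of the expected loss $\ell$ over $\mathcal H$. Define

$$\mathfrak M(\ell)=\sup_{\mathcal X,d,\Phi}\ \inf_{\mathcal A}\ \sup_{\mathcal D\text{ admissible}}\Big(\mathbb E_{S\sim\mathcal D^m}\,\mathcal R(\mathcal A(S))-\mathcal R_\ell^*\Big).$$

The learner $\mathcal A$ knows $\Phi$ and the parameters. It may randomize and may return any classifier. Our minimax lower bounds assume that the margins are attainable:

$$\max_k\rho_k\le\tfrac12\Lambda\min_kr_k.\tag{A}$$

The upper bounds do not need (A). The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to such constants.

## 3. Minimax Analysis of Imbalanced Binary Classification

For two classes, (1) is governed by the class with the larger value of $\sqrt{p_k}\,r_k/\rho_k$. The optimal rate takes each of the three parameters from whichever class is more favorable.

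**Theorem 3.1 (Minimax rate for imbalanced binary classification).** *Let $c=2$, assume (A), and let $p_{\min}=\min(p_1,p_2)$. Then*

$$\mathfrak M(\ell_{\boldsymbol\rho})\asymp\min\left\{p_{\min},\ \frac{\Lambda\min(r_1,r_2)}{\rho_1+\rho_2}\sqrt{\frac{p_{\min}}m}\right\}.$$

This is the case $c=2$ of Theorems 4.2 and 4.3. The order of the rate does not depend on how the total margin is divided. With equal radii, it is smaller than (1) by a factor $O(\sqrt{p_{\min}})$ for every division.

## 4. Extension to Multi-Class Classification

### 4.1. Matching Complexity

Assign to the classes $j,k$ the weight

$$a_{jk}=\left(\frac{\Lambda\min(r_j,r_k)}{\max(\rho_j,\rho_k)}\right)^2 .$$

A *fractional matching* is a family $q_{jk}\ge0$, indexed by unordered pairs of distinct classes, with $\sum_{j\ne k}q_{jk}\le p_k$ for every $k$. For nonnegative weights $b$, linear programming duality gives

$$\nu(b):=\max_q\sum_{j<k}q_{jk}b_{jk}=\min\Big\{\sum_kp_ku_k:\ u\ge0,\ u_j+u_k\ge b_{jk}\text{ for }j\ne k\Big\}.$$

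We call a feasible $u$ a *cover* of $b$.

**Definition 4.1 (Matching complexity).** The matching complexity $\varepsilon^*$ is the positive solution of

$$\varepsilon=\nu\Big(\min\Big\{1,\frac a{m\varepsilon}\Big\}\Big),$$

where the minimum is taken entrywise.

The right-hand side is positive, continuous, non-increasing and at most $1/2$. Hence the solution exists, is unique and is at most $1/2$. It satisfies

$$\varepsilon^*\le\sqrt{\nu(a)/m},$$

with equality once $m\,\nu(a)\ge\max_{j\ne k}a_{jk}^2$. For $c=2$, we have $\nu(b)=p_{\min}b_{12}$, so $\varepsilon^*=\min\{p_{\min},\sqrt{p_{\min}a_{12}/m}\}$.

### 4.2. Minimax Guarantees

**Theorem 4.2 (Lower bound for all algorithms).** *Under (A),*
$$\mathfrak M(\mathsf L_{\boldsymbol\rho})\ge\mathfrak M(\ell_{\boldsymbol\rho})\ge\varepsilon^*/64 .$$

**Theorem 4.3 (Matching upper bound).** *For all values of the parameters,*
$$\mathfrak M(\ell_{\boldsymbol\rho})\le C\varepsilon^*,\qquad \mathfrak M(\mathsf L_{\boldsymbol\rho})\le C\varepsilon^*\log(e/\varepsilon^*).$$

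The proofs are in Appendices A and B. The main difficulty in the upper bound is that the weights $a_{jk}$ may span arbitrarily many scales. All scales share one norm constraint, so treating them separately would pay for that norm repeatedly. We use an optimal cover to combine them into a single ellipsoid. We then construct a soft prediction rule whose sensitivity to the scores does not depend on $c$.

### 4.3. Explicit Guarantees

Since $a_{jk}\le\min(a_{jj},a_{kk})$, the vector $u_k=a_{kk}/2$ covers $a$. This cover already gives (1) for $\ell_{\boldsymbol\rho}$ without the factor $c$.

The optimal cover can be arbitrarily cheaper, even for equally frequent classes. If $r_k=M^k$ and $\rho_k=\gamma\Lambda M^k$ with $M>1$, then $a_{kk}=\gamma^{-2}$, whereas $\nu(a)\le(M\gamma)^{-2}$. For equal radii, there is a closed form.

**Lemma 4.4 (Effective margins).** *Suppose $p_1\ge\dots\ge p_c$, and let $\tilde\rho_k=\max(\rho_k,\min_{j<k}\rho_j)$ for $k\ge2$. If $b_{jk}=\omega(\max(\rho_j,\rho_k))$ with $\omega\ge0$ non-increasing, then*

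$$\tfrac12\sum_{k\ge2}p_k\,\omega(\tilde\rho_k)\le\nu(b)\le\sum_{k\ge2}p_k\,\omega(\tilde\rho_k).$$

The proof is in Appendix D. Thus, under (A), with all radii equal to $r$ and $m$ large,

$$\mathfrak M(\ell_{\boldsymbol\rho})\asymp\Lambda r\sqrt{V(\boldsymbol\rho)/m},\qquad V(\boldsymbol\rho)=\sum_{k\ge2}p_k/\tilde\rho_k^2.\tag{2}$$

The most frequent class contributes no term. Every other class may replace its own margin by the smallest margin of a more frequent class.

## 5. Algorithm for the Separable Case

Define $\mathfrak M_{\rm sep}$ as $\mathfrak M(\ell_{\boldsymbol\rho})$, restricted to distributions on which some $h\in\mathcal H$ has zero loss. Let

$$\varepsilon_{\rm sep}=\inf\{\varepsilon>0:\nu(1_{a>m\varepsilon})\le\varepsilon\}.$$

For a set $K$ of classes, write

$$K(x)=\{k\in K:r_k\ge r(x)\},\qquad \bar h_v(x,k)=v\cdot\Phi(x,k)-\rho_k/2.\tag{3}$$

The shift makes the margins symmetric: if $\rho_{h_w}(x,y)\ge\rho_y$, then

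$$\bar h_w(x,y)-\bar h_w(x,j)\ge(\rho_y+\rho_j)/2\quad\text{for all }j\neq y.\tag{4}$$

**Algorithm.** Fix $\varepsilon>\varepsilon_{\rm sep}$. Compute an optimal cover $u$ of $1_{a>m\varepsilon}$, and let $K=\{k:u_k<1/2\}$. Starting from $v=0$, process the examples $(x,y)$ in order:

1. Predict a maximizer $j$ of $\bar h_v(x,\cdot)$ over $K(x)$, or any label if $K(x)$ is empty.
2. If $y\in K$ and $j\ne y$, project $v$ onto $\{v':v'\cdot(\Phi(x,y)-\Phi(x,j))\ge\rho_y\}$.

Return the predictor used in a uniformly random round. The projection is the passive-aggressive update of Crammer et al. (2006).

**Theorem 5.1 (Separable minimax rate).** *On separable admissible distributions, the algorithm has expected error at most $18\varepsilon$. Under (A),*
$$\varepsilon_{\rm sep}/64\le\mathfrak M_{\rm sep}\le18\,\varepsilon_{\rm sep}.$$

The proof is in Appendix C.

## 6. Formal Analysis of IMMAX and the Cube-Root Rule

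**Linear outputs.** On the features $\Phi$, IMMAX predicts with $\operatorname{argmax}_kh_w(x,k)$, breaking ties toward the highest index. Every algorithm of this form must also pay for the diagonal weights $a_{kk}$ that appear in (1).

**Theorem 6.1 (Negative result for linear outputs).** *Assume (A), and let $\varepsilon_{\rm lin}>0$ solve $\varepsilon=\sum_{k<c}p_k\min\{1,a_{kk}/(m\varepsilon)\}$. If learners must return some $h_w$, of any norm, then the minimax error for either loss is at least $\varepsilon_{\rm lin}/64$.*

The proof is in Appendix A. For large $m$, we have $\varepsilon_{\rm lin}=(\sum_{k<c}p_ka_{kk}/m)^{1/2}$. By Theorem 3.1, the ratio of this quantity to the minimax rate is unbounded already for $c=2$.

**Allocation of margins.** The cube-root rule minimizes (1) for a fixed total margin. We can now minimize the true rate (2) instead.

**Proposition 6.2 (Optimal allocation).** *For $p_1\ge\dots\ge p_c$,*
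$$\inf_{\sum_k\rho_k=\rho}V(\boldsymbol\rho)=\rho^{-2}\Big(\sum_{k\ge2}p_k^{1/3}\Big)^3 .$$
*The infimum is approached by taking $\rho_1\to0$ and $\rho_k\propto p_k^{1/3}$ for $k\ge2$.*

The exponent $1/3$ therefore survives, but the class that received the largest margin needs none. For $p=(1-2\eta,\eta,\eta)$ with small $\eta$, the original rule gives $V\ge\eta^{1/3}/\rho^2$, while the infimum is $8\eta/\rho^2$. This comparison, like the original derivation, concerns the estimation term only.

**Separable case.** For binary separable samples, Cortes et al. shift the maximum-margin hyperplane so that $\rho_+/\rho_-=(m_+r_+^2/(m_-r_-^2))^{1/3}$, where $m_\pm$ and $r_\pm$ are the empirical class sizes and radii. This shift can change the exponent of the error itself.

**Proposition 6.3 (Negative result for the cube-root split).** *Let $0<\gamma\le1/4$ and $m\ge\gamma^{-2}$. There is a distribution on the ball of radius $\sqrt2$, with classes separated by a slab of width $\gamma$, on which this classifier has expected error at least $(\gamma^2m)^{-3/4}/43$.*

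Theorem 5.1, with a constant feature appended, gives error $O(1/(\gamma^2m))$ on all such distributions. The proposition concerns the prescribed split, not one chosen by unrestricted cross-validation. Both propositions are proved in Appendix D.

## 7. Discussion

**Techniques.** The lower bounds use Assouad's method. The upper bound uses information-theoretic control of the Bayes predictor together with minimax duality (Xu and Raginsky, 2022; Hafez-Kolahi et al., 2023). It also uses chaining of information (Audibert and Bousquet, 2007; Asadi et al., 2018) and Gaussian perturbation of the weights (McAllester, 2003). The ingredients specific to our problem are Lemmas A.1, B.2 and B.3.

**Limitations.** Our bounds are in expectation, and the worst case is taken over joint feature maps. The learner of Theorem 4.3 knows the class frequencies and is not claimed to be efficient. For the ramp loss, we do not know whether the logarithm is necessary.

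## 8. Conclusion

A fractional matching between classes determines the cost of learning with class-imbalanced margins, in both the agnostic and the separable case. The class-by-class sum in earlier bounds is one feasible solution of the dual program. The optimal solution is attainable, and no algorithm improves on it by more than a constant factor.

## Appendix A. Proofs of Theorems 4.2 and 6.1

**Lemma A.1.** *Assume (A). Let $q$ be a fractional matching, and let $\beta_e\in[0,1]$ satisfy $\sum_emq_e\beta_e^2/a_e\le1$, where $e$ ranges over pairs. Then $\mathfrak M(\ell_{\boldsymbol\rho})\ge\frac1{64}\sum_eq_e\beta_e$. If all $\beta_e=1$, the same bound holds for $\mathfrak M_{\rm sep}$.*

*Proof.* A pair may carry too little mass to justify a coordinate of its own, so we let pairs share coordinates.

**Cells.** Discard the pairs with $q_e\beta_e=0$. Place intervals of lengths $mq_e\beta_e^2/4$ end to end, in increasing order of $1/a_e$. Cut their union into cells $1,\dots,N$ of length $1/2$, allowing only the first to be shorter.

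Let $b_i$ be the largest $1/a_e$ among the intervals that overlap cell $i$ in positive length. For $i<N$, $b_i$ is at most the average of $1/a_e$ over cell $i+1$. By (A), $b_N\le1/4$. Hence

$$\sum_ib_i\le2\sum_e\frac{mq_e\beta_e^2}{4a_e}+\frac14\le\frac34 .$$

Let $\mu_{ie}$ be the length of the overlap of cell $i$ with interval $e$, divided by $m\beta_e^2$. Then

$$\sum_i\mu_{ie}=q_e/4,\qquad\sum_e\mu_{ie}\beta_e^2\le1/(2m).$$

**Distributions.** Let $\mathbf e_0,\dots,\mathbf e_N$ be orthonormal. For each $e=\{j<k\}$ and $i$ with $\mu_{ie}>0$, create two points $x_{ie}^\zeta$, $\zeta=\pm1$, with

$$\Phi(x^\zeta_{ie},j)=-\Phi(x^\zeta_{ie},k)=\zeta\min(r_j,r_k)\,\mathbf e_i$$

and all other features zero. For $\sigma\in\{\pm1\}^N$, the distribution $\mathcal D_\sigma$ gives each such point mass $\mu_{ie}/2$. The label is $j$ with probability $(1+\zeta\sigma_i\beta_e)/2$, and $k$ otherwise.

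The pair $e$ uses mass $q_e/8$ from each of its classes, whatever $\sigma$ is. Put the remaining mass of class $k$ on a point $x_k$ whose only nonzero feature is $\Phi(x_k,k)=r_k\mathbf e_0$. Then $\mathcal D_\sigma$ is admissible.

The vector $w_\sigma=\Lambda(\mathbf e_0/2+\sum_i\sigma_i\sqrt{b_i}\,\mathbf e_i)$ has norm at most $\Lambda$. It meets the margin at every $x_k$, by (A). At $x_{ie}^\zeta$, it gives the likelier label a margin of at least $\Lambda\sqrt{b_i}\min(r_j,r_k)\ge\max(\rho_j,\rho_k)$. Thus

$$\mathcal R^*_{\ell_{\boldsymbol\rho}}\le\sum_{i,e}\mu_{ie}(1-\beta_e)/2,$$

and $w_\sigma$ has zero loss when all $\beta_e=1$.

**Testing.** For a classifier $f$, let $E_i(f,\sigma_i)$ be its error mass on the points of cell $i$, minus $\sum_e\mu_{ie}(1-\beta_e)/2$. Its excess error is at least $\sum_iE_i(f,\sigma_i)$, and

$$E_i\ge0,\qquad E_i(f,+1)+E_i(f,-1)\ge\sum_e\mu_{ie}\beta_e.\tag{5}$$

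If $\sigma$ and $\sigma'$ differ only at $i$, the Hellinger affinity of $\mathcal D_\sigma$ and $\mathcal D_{\sigma'}$ is

$$1-\sum_e\mu_{ie}\Big(1-\sqrt{1-\beta_e^2}\Big)\ge1-\frac1{2m}.$$

Their $m$-fold products have affinity at least $1/2$. By Cauchy–Schwarz, $\sum_S\min(\mathcal D^m_\sigma(S),\mathcal D^m_{\sigma'}(S))\ge1/8$. Averaging over $\sigma$ and using (5), every learner has expected excess error at least

$$\frac1{16}\sum_{i,e}\mu_{ie}\beta_e=\frac1{64}\sum_eq_e\beta_e.\qquad\square$$

*Proof of Theorem 4.2.* Take $\beta_e=\min\{1,a_e/(m\varepsilon^*)\}$ and an optimal matching $q$ for these weights. Then $\sum_eq_e\beta_e=\varepsilon^*$. Since $m\beta_e/a_e\le1/\varepsilon^*$, Lemma A.1 applies. The inequality between the two minimax errors follows from $\mathsf L_{\boldsymbol\rho}\le\ell_{\boldsymbol\rho}$. $\square$

*Proof of Theorem 6.1.* Repeat the construction with singletons $e=\{k\}$, $k<c$, in place of pairs. Take $q_e=p_k$, $a_e=a_{kk}$ and $\beta_e=\min\{1,a_e/(m\varepsilon_{\rm lin})\}$. The point $x_{ie}^\zeta$ now has label $k$, mass $\mu_{ie}(1+\zeta\sigma_i\beta_e)/2$, and the single nonzero feature $\Phi(x_{ie}^\zeta,k)=\zeta r_k\mathbf e_i$.

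The norm bound, the loss of $w_\sigma$ and the affinities are computed as before. Since ties go to class $c$, a hypothesis $h_w$ is correct at $x_{ie}^\zeta$ only if $\zeta w_i>0$. It therefore errs on at least one of the two points, which gives (5). The rest of the proof is unchanged. $\square$

## Appendix B. Proof of Theorem 4.3

### B.1. Reduction to the Bayes Predictor

**Proposition B.1.** *Let $\mathcal X$ be finite, and draw $\mathcal D$ from a finitely supported prior on admissible distributions. The Bayes predictor based on $m$ examples has expected error at most $\mathbb E\,\mathcal R^*_{\ell_{\boldsymbol\rho}}+C\varepsilon^*$.*

We first deduce the theorem. Replacing $\boldsymbol\rho$ by $\theta\boldsymbol\rho$, for $\theta\le1$, replaces $a$ by $a/\theta^2$. Since $\nu(\min\{1,a/(\theta m\varepsilon^*)\})\le\varepsilon^*/\theta$, the new matching complexity is at most $\varepsilon^*/\theta$.

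The Bayes predictor does not depend on $\theta$, and $\mathcal R^*_{\mathsf L_{\boldsymbol\rho}}\ge\int_0^1\mathcal R^*_{\ell_{\theta\boldsymbol\rho}}d\theta$. Its expected error therefore exceeds $\mathbb E\,\mathcal R^*_{\mathsf L_{\boldsymbol\rho}}$ by at most

$$\int_0^1\min\{1,C\varepsilon^*/\theta\}\,d\theta\le C\varepsilon^*\log(e/\varepsilon^*).$$

On finite $\mathcal X$, the randomized learners form a compact convex set on which the expected error is continuous and affine. For either loss, von Neumann's minimax theorem gives a learner that meets the bound on any given finite set of admissible distributions. By the finite intersection property, one learner meets it on all of them.

For general $\mathcal X$, only points with $r(x)\le\max_kr_k$ matter. Round their feature coordinates toward zero, on a grid so fine that the margins of all $h\in\mathcal H$ change by at most $\varepsilon^*\min_k\rho_k$. This preserves admissibility and leaves finitely many distinct inputs. The ramp loss grows by at most $\varepsilon^*$, and $\ell_{\boldsymbol\rho/2}$ after rounding is at most $\ell_{\boldsymbol\rho}$ before rounding. The theorem follows.

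It remains to prove Proposition B.1. Rescale so that $\Lambda=1$, and write $\varepsilon=\varepsilon^*$ and $\tau=m\varepsilon$. Let $u$ be an optimal cover of $\min\{1,a/\tau\}$, let $K=\{k:u_k<1/2\}$, and use the notation (3). Then

$$\sum_kp_ku_k=\varepsilon,\qquad\mathbb P(Y\notin K)\le2\varepsilon,\qquad a_{jk}\le\tau(u_j+u_k)\ \text{ for distinct }j,k\in K.\tag{6}$$

By admissibility, $Y\in K$ implies $Y\in K(X)$ almost surely.

### B.2. From Pairs to Single Classes

**Lemma B.2.** *There are vectors $\psi_i(x,k)$, $i\ge0$, with $\|\psi_i(x,k)\|\le3\cdot2^{-i}\sqrt{\tau u_k}$ and the following property. Let*

$$\Gamma_v(x,k)=\sum_{i\ge0}\min\{1,(v\cdot\psi_i(x,k))^2\}.$$

*Then, for all $v\in\mathbb R^d$ and distinct $j,k\in K(x)$,*

$$\min\left\{1,\Big(\frac{v\cdot(\Phi(x,k)-\Phi(x,j))}{\rho_j+\rho_k}\Big)^2\right\}\le8\big(\Gamma_v(x,j)+\Gamma_v(x,k)\big).\tag{7}$$

*Proof.* Fix $x$. For $s\in\mathbb Z$, let $K_s=\{k\in K(x):\rho_k\le2^s\}$. When $K_s$ is nonempty, let $\alpha_s$ minimize $u$ on it. If $k\in K_s\setminus\{\alpha_s\}$, then (6) gives

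$$r(x)^2/4^s\le a_{k\alpha_s}\le2\tau u_k.$$

Given $k$, let $s_0$ be the least such $s$, and set

$$\psi_i(x,k)=2^{-s_0-i}\big(\Phi(x,k)-\Phi(x,\alpha_{s_0+i})\big).$$

If there is no such $s$, set all $\psi_i(x,k)=0$. The norm bound follows.

Given $j,k$, take $s=\lceil\log_2\max(\rho_j,\rho_k)\rceil$. Both classes lie in $K_s$, and $2^s\le2(\rho_j+\rho_k)$. The vector $2^{-s}(\Phi(x,k)-\Phi(x,\alpha_s))$ is either zero or one of the $\psi_i(x,k)$, and likewise for $j$. Subtracting these two vectors gives (7). $\square$

In particular, $\sum_i\|\psi_i(x,k)\|^2\le12\tau u_k$.

### B.3. A Stable Soft Prediction Rule

Fix $x$ and a probability vector $P$ on $[c]$. For distinct $j,k\in K(x)$, let

$$\chi_{kj}(v)=\operatorname{clip}\Big(1-4\,\frac{\bar h_v(x,k)-\bar h_v(x,j)}{\rho_j+\rho_k}\Big).$$

For $k\in K(x)$ with $P_k>0$, define

$$Q_k(v)=1-\max_{j\in K(x)\setminus\{k\}}\min\{1,2P_j/P_k\}\,\chi_{kj}(v),$$

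where an empty maximum is zero. Set $Q_k=0$ for all other $k$. Thus a competitor $j$ penalizes $k$ only in proportion to its own probability. The *$v$-order* lists $K(x)$ by decreasing $\bar h_v(x,\cdot)$, with ties broken by index.

**Lemma B.3.** *For all $v,v'\in\mathbb R^d$,*

$$\sum_kP_kQ_k(v)\le\max_kP_k,\qquad\sum_kP_k\big(Q_k(v)-Q_k(v')\big)^2\le C\sum_kP_k\Gamma_{v-v'}(x,k).$$

*Proof.* If $j$ precedes $k$ in the $v$-order, then $\chi_{kj}(v)=1$. Hence

$$P_kQ_k(v)\le\big(P_k-2\max_{j\text{ before }k}P_j\big)_+.\tag{8}$$

The right-hand side is at most the increment of the running maximum of $P$. Summing over $k$ proves the first claim.

Let $A(v)=\{k:Q_k(v)>0\}$. By (8), the probabilities of successive members of $A(v)$ more than double. Splitting the following sum at $P_k=2P_j$ therefore gives two geometric series:

$$\sum_{k\in A(v)}P_k\min\{1,2P_j/P_k\}^2\le4P_j+4P_j=8P_j.\tag{9}$$

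Write $\Gamma_k=\Gamma_{v-v'}(x,k)$. By (7), $(\chi_{kj}(v)-\chi_{kj}(v'))^2\le128(\Gamma_j+\Gamma_k)$. For $k\in A(v)\cup A(v')$, it follows that

$$\big(Q_k(v)-Q_k(v')\big)^2\le128\,\Gamma_k+128\sum_j\min\{1,2P_j/P_k\}^2\,\Gamma_j.$$

For other $k$, the left-hand side vanishes. Multiply by $P_k$, sum over $A(v)\cup A(v')$, and apply (9) to both sets. $\square$

### B.4. Comparing the Next Example with Its Prediction

Let $w=w(\mathcal D)$ minimize the expected loss $\ell_{\boldsymbol\rho}$ over the unit ball. A minimizer exists because $\mathcal X$ is finite. Given $\mathcal D$, draw $Z_1,\dots,Z_{m+1}$ independently from it. Let $F_t=(Z_1,\dots,Z_t)$ and $\bar{\mathcal D}_t=\mathbb E[\mathcal D\mid F_t]$, which is the law of $Z_{t+1}$ given $F_t$.

Let $n=\lceil m/2\rceil$. Draw $T$ uniformly from $\{n,\dots,m\}$ and $\xi\sim\mathcal N(0,I_d/\tau)$, independently of each other and of the above. Set $Z=(X,Y)=Z_{T+1}$. Conditionally on all these variables, draw $Z'=(X',Y')$ from $\bar{\mathcal D}_T$. Unconditionally, $Y'$ has law $p$.

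Write $Q(v,(x,y))$ for $Q_y(v)$ computed at $x$ with $P=\bar{\mathcal D}_T(\cdot\mid x)$. Let $\mathrm{Acc}$ be the expected accuracy of the Bayes predictor. By Lemma B.3 and Jensen's inequality,

$$\mathbb E\,Q(w+\xi,Z')\le\mathbb E\sum_x\max_k\bar{\mathcal D}_T(x,k)\le\mathbb E\sum_x\max_k\bar{\mathcal D}_m(x,k)=\mathrm{Acc}.\tag{10}$$

**Lemma B.4.** *Let $U$ be a function of $(\mathcal D,F_n,\xi)$, and put $G=(F_n,U)$. Let $J$ be $2/m$ times the relative entropy of the law of $(Z_{n+1},\dots,Z_{m+1})$ given $G$, with respect to its law given $F_n$. If a function $f$ with values in $[-1,1]$ is determined by $(T,F_T,U)$, then*

$$\mathbb E[f(Z)-f(Z')\mid G]\le2\sqrt{J\,\mathbb E[f(Z')^2\mid G]}+2J.$$

*Proof.* Let $\mu,\mu'$ be distributions and $\eta\in(0,1]$. The variational formula for relative entropy, together with $e^s\le1+s+s^2$ for $|s|\le1$, gives

$$\mathbb E_\mu f-\mathbb E_{\mu'}f\le\eta\,\mathbb E_{\mu'}f^2+\mathrm{KL}(\mu\|\mu')/\eta.$$

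Apply this with $\mu$ the law of $Z_{t+1}$ given $(F_t,U)$ and $\mu'=\bar{\mathcal D}_t$. Take expectations given $G$, and average over the at least $m/2$ values of $t$. By the chain rule, the averaged relative entropy is at most $J$. Optimizing over $\eta$ completes the proof. $\square$

We use two facts about $J$. First, $\mathbb EJ=\frac2mI(U;Z_{n+1},\dots,Z_{m+1}\mid F_n)$. Second, suppose that $U$ takes at most $M$ values given $F_n$, and let $\iota=-\log\mathbb P(U\mid F_n)$. The likelihood ratio defining $J$ is at most $e^\iota$, and $\mathbb P(\iota>\log M+s)\le e^{-s}$. Thus

$$J\le2\iota/m,\qquad\mathbb E(\iota-\log M)_+\le1.\tag{11}$$

### B.5. Chaining over One Ellipsoid

We now show that

$$\mathbb E\,Q(w+\xi,Z)\le\mathbb E\,Q(w+\xi,Z')+C\varepsilon.\tag{12}$$

**The metric.** Define

$$\Sigma=\frac1n\sum_{t\le n}\sum_i\psi_i(Z_t)\psi_i(Z_t)^\top,\qquad\Delta=\sup_{\|v\|\le2}\Big(\mathbb E_{\mathcal D}\Gamma_v-\frac1n\sum_{t\le n}\Gamma_v(Z_t)\Big)\ge0,$$

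and write $\|v\|_\Sigma^2=v^\top\Sigma v$. By (6), $\mathbb E\operatorname{tr}\Sigma\le12\tau\varepsilon$.

The map $s\mapsto\min\{1,s^2\}$ is 2-Lipschitz. Symmetrization and scalar contraction, applied separately for each $i$, give

$$\mathbb E\Delta\le8\sum_i\sqrt{\mathbb E\|\psi_i(Z_1)\|^2/n}\le48\sqrt{\tau\varepsilon/n}\le C\varepsilon.$$

For all $\|v\|\le2$, we have $\mathbb E_{\mathcal D}\Gamma_v\le\|v\|_\Sigma^2+\Delta$. Condition on $(T,F_T)$, put $\bar\Delta=\mathbb E[\Delta\mid T,F_T]$, and apply Lemma B.3. Simultaneously for all $v,v'$ in the unit ball, we obtain

$$\mathbb E_{z\sim\bar{\mathcal D}_T}\big(Q(v,z)-Q(v',z)\big)^2\le C\big(\|v-v'\|_\Sigma^2+\bar\Delta\big),\qquad\mathbb E\bar\Delta\le C\varepsilon.\tag{13}$$

**The nets.** We apply the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) to the Gaussian process $v\mapsto g\cdot\Sigma^{1/2}v$ on the unit ball, whose expected supremum is at most $\sqrt{\operatorname{tr}\Sigma}$. It gives subsets $N_b$ of the ball, with $|N_0|=1$ and $|N_b|\le2^{2^b}$, such that

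$$\sup_{\|v\|\le1}\sum_{b\ge0}2^{b/2}\min_{v'\in N_b}\|v-v'\|_\Sigma\le C\sqrt{\operatorname{tr}\Sigma}.\tag{14}$$

These sets depend only on $F_n$. Let $w_b$ be a point of $N_b$ nearest to $w$ in $\|\cdot\|_\Sigma$, and let $B=\max\{0,\lfloor\log_2\tau\rfloor\}$. Then $2^{B+1}>\tau$, $\log|N_B|\le\tau$ and $\sum_{b=1}^B2^b\le2\tau$. We telescope along $w_0,\dots,w_B,w+\xi$.

**The first point.** Since $w_0$ is determined by $F_n$, we have $\mathbb EQ(w_0,Z)=\mathbb EQ(w_0,Z')$.

**The intermediate links.** For $1\le b\le B$, apply Lemma B.4 with $U=(w_{b-1},w_b)$ and $f_b=Q(w_b,\cdot)-Q(w_{b-1},\cdot)$. Here $\log M\le2^{b+1}$. By (11), $J_b\le2^{b+1}\Xi/m$, where

$$\Xi=2+\sum_{b=1}^B2^{-b}(\iota_b-2^{b+1})_+,\qquad\mathbb E\,\Xi\le3.$$

Using (13), (14) and Cauchy–Schwarz,

$$\begin{aligned}\sum_{b=1}^B\mathbb E[f_b(Z)-f_b(Z')]&\le C\sum_{b=1}^B\Big(\mathbb E\big[\sqrt{J_b}\,\|w_b-w_{b-1}\|_\Sigma\big]+\sqrt{\mathbb EJ_b\,\mathbb E\bar\Delta}+\mathbb EJ_b\Big)\\&\le C\Big(\mathbb E\sqrt{\Xi\operatorname{tr}\Sigma/m}+\sqrt{\tau\varepsilon/m}+\tau/m\Big)\le C\varepsilon.\end{aligned}$$

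**The last link.** Take $U=(w+\xi,w_B)$. The relative entropy of $\mathcal N(w,I_d/\tau)$ with respect to $\mathcal N(0,I_d/\tau)$ is at most $\tau/2$. Therefore

$$\mathbb EJ\le\tfrac2m\big(\tau/2+\log|N_B|\big)\le3\varepsilon.\tag{15}$$

Since $\xi$ is independent of $Z'$, Lemma B.3 gives

$$\mathbb E\big(Q(w+\xi,Z')-Q(w,Z')\big)^2\le C\,\mathbb E\,\Gamma_\xi(Z')\le C\,\mathbb Eu_{Y'}=C\varepsilon.$$

By (13) and (14),

$$\mathbb E\big(Q(w,Z')-Q(w_B,Z')\big)^2\le C\big(2^{-B}\,\mathbb E\operatorname{tr}\Sigma+\varepsilon\big)\le C\varepsilon.$$

Lemma B.4 bounds the contribution of $Q(w+\xi,\cdot)-Q(w_B,\cdot)$ by $C\varepsilon$. This proves (12).

### B.6. Removing the Noise

Let $W$ be the event that $Y\in K$ and $\rho_{h_w}(X,Y)\ge\rho_Y$. We show that

$$\mathbb E\big[1_W\,(1-Q(w+\xi,Z))\big]\le C\varepsilon.\tag{16}$$

Call a class $k$ *disturbed* at $x$ if $\Gamma_\xi(x,k)\ge1/256$. By Markov's inequality, this has probability at most $\kappa u_k$, where $\kappa=12\cdot256$. With $P=\bar{\mathcal D}_T(\cdot\mid x)$, let $M_\xi$ be the $P$-mass of the disturbed classes, and let $\delta(x)=\kappa\sum_kP_ku_k$. Then $\mathbb E_\xi M_\xi\le\delta(x)$.

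For $y\in K(x)$ with $P_y>0$, let $\pi_y$ be the $P$-mass of the classes preceding $y$ in the $(w+\xi)$-order. Set

$$f(x,y)=\min\{1,2\delta(x)/P_y\}\,1_{\pi_y\le2\delta(x)},$$

and let $f=0$ elsewhere.

Condition on $(\mathcal D,T,F_T,Z)$ with $Z=(x,y)$, and suppose that $W$ holds. Almost surely, $P_y>0$. If neither $y$ nor another class $j\in K(x)$ is disturbed, then (4) and (7) give

$$\bar h_{w+\xi}(x,y)-\bar h_{w+\xi}(x,j)>(\rho_y+\rho_j)/4.$$

In that case $\chi_{yj}(w+\xi)=0$, and $y$ precedes $j$. So, whenever $y$ is undisturbed,

$$1-Q_y(w+\xi)\le\min\{1,2M_\xi/P_y\},\qquad\pi_y\le M_\xi.$$

Put $\lambda=\min\{1,2\delta(x)/P_y\}$. The first inequality gives $\mathbb E_\xi[1-Q_y(w+\xi)]\le\kappa u_y+\lambda$. The second, with Markov's inequality for $M_\xi$, gives $\mathbb E_\xi f(x,y)\ge\lambda(1/2-\kappa u_y)$. Combining them,

$$\mathbb E_\xi[1-Q_y(w+\xi)]\le3\kappa u_y+2\,\mathbb E_\xi f(x,y).$$

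The left-hand side of (16) is therefore at most $3\kappa\varepsilon+2\,\mathbb Ef(Z)$.

The classes with $\pi_y\le2\delta(x)$ form an initial segment of the order. All but the last of them have total mass at most $2\delta(x)$, and the last satisfies $P_yf(x,y)\le2\delta(x)$. Thus $\sum_yP_yf(x,y)\le4\delta(x)$, and $\mathbb Ef(Z')\le4\kappa\varepsilon$. The function $f$ is determined by $(T,F_T,w+\xi)$, and $f^2\le f$. Lemma B.4 and (15) now give $\mathbb Ef(Z)\le C\varepsilon$, which proves (16).

Finally, (6), (16), (12) and (10) yield

$$1-\mathbb E\,\mathcal R^*_{\ell_{\boldsymbol\rho}}\le\mathbb P(W)+2\varepsilon\le\mathbb E\,Q(w+\xi,Z)+C\varepsilon\le\mathrm{Acc}+C\varepsilon.$$

This proves Proposition B.1, and hence Theorem 4.3. $\square$

## Appendix C. Proof of Theorem 5.1

**Upper bound.** The cover has cost at most $\varepsilon$, so $\mathbb P(Y\notin K)\le2\varepsilon$. For distinct $j,k\in K$, we have $u_j+u_k<1$, so $a_{jk}\le m\varepsilon$.

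Let $h_w\in\mathcal H$ have zero loss. At an update, put $\phi=\Phi(x,y)-\Phi(x,j)$. Both labels lie in $K(x)$, so

$$v\cdot\phi\le(\rho_y-\rho_j)/2,\qquad\|\phi\|\le2\min(r_j,r_y).$$

The projection therefore moves $v$ by at least

$$\frac{\rho_y+\rho_j}{4\min(r_j,r_y)}\ge\frac{\Lambda}{4\sqrt{m\varepsilon}}.$$

The halfspace contains $w$, so $\|v-w\|^2$ decreases by at least the square of this distance. There are thus at most $16m\varepsilon$ updates. The expected error of the output is the expected fraction of rounds with a mistake, which is at most $16\varepsilon+2\varepsilon$.

**Lower bound.** For $0<\varepsilon<\varepsilon_{\rm sep}$, there is a matching of total mass greater than $\varepsilon$ supported on pairs with $a_e>m\varepsilon$. Scale it to mass $\varepsilon$, and apply Lemma A.1 with all $\beta_e=1$. $\square$

## Appendix D. Proofs of Lemma 4.4 and Propositions 6.2 and 6.3

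*Proof of Lemma 4.4.* For $j<k$, we have $\max(\rho_j,\rho_k)\ge\tilde\rho_k$. Hence $u_1=0$, $u_k=\omega(\tilde\rho_k)$ is a cover, which proves the upper bound.

Conversely, let $u$ be any cover, and let $I_t=\{k:\omega(\rho_k)>t\}$. All but at most one member of $I_t$ satisfy $2u_k>t$. The set $\{k\ge2:\omega(\tilde\rho_k)>t\}$ is $I_t$ with its first, and hence most frequent, member removed. Therefore

$$\sum_kp_k1_{2u_k>t}\ge\sum_{k\ge2}p_k1_{\omega(\tilde\rho_k)>t}.$$

Integrating over $t>0$ proves the lower bound. $\square$

*Proof of Proposition 6.2.* The identity $\tilde\rho_k+\min_{j\le k}\rho_j=\rho_k+\min_{j<k}\rho_j$ telescopes to $\sum_{k\ge2}\tilde\rho_k=\rho-\min_k\rho_k$. By Hölder's inequality,

$$\Big(\sum_{k\ge2}p_k^{1/3}\Big)^3\le V(\boldsymbol\rho)\Big(\sum_{k\ge2}\tilde\rho_k\Big)^2\le V(\boldsymbol\rho)\,\rho^2.$$

When $\rho_1$ is the smallest margin, $\tilde\rho_k=\rho_k$ for all $k\ge2$. The stated allocation then gives equality in the limit. $\square$

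*Proof of Proposition 6.3.* The example uses the high-dimensional simplex geometry described by Hall et al. (2005). Let $p=(\gamma^2m)^{-3/4}/8$, so that $p\le1/8$ and $mp\ge2$. The positive class has mass $1-p$, divided equally between $0$ and $-\sqrt{1+\gamma^2}\,\mathbf e_0$. The negative class has mass $p$, uniform on the points $\gamma\mathbf e_0+\mathbf e_i$, $i\in[m]$.

With probability at least $1-e^{-2}-\frac12-2(9/16)^{16}\ge\frac14$, we have $1\le m_-\le2mp$ and both positive points appear in the sample. On this event, $r_+=r_-$.

Suppose that the sample contains $s\le m_-$ distinct negative points. The closest points of the two convex hulls are $0$ and $v=\gamma\mathbf e_0+\frac1s\sum_{i\text{ sampled}}\mathbf e_i$. The score $v\cdot x$ equals $0$ at the nearest positive point, $\gamma^2+1/s$ at the sampled negative points, and $\gamma^2$ at the unsampled ones. The unsampled points are therefore misclassified whenever

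$$\gamma^2s<\rho_+/\rho_-=(m_+/m_-)^{1/3}.$$

This inequality holds, because $m_-\le2mp\le m/4$ gives $\gamma^2m_-^{4/3}\le(m/256)^{1/3}<m_+^{1/3}$. At least three quarters of the negative points are unsampled. The expected error is thus at least $3p/16\ge(\gamma^2m)^{-3/4}/43$. $\square$
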